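# The Limits of Causal Clustering for k-Factor Measurement Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FindOneFactorClusters algorithm rests on a theorem that turns vanishing tetrads into a single latent variable separating a cluster of indicators. We determine how far that theorem extends to $k$ factors in linear structural equation models, with or without cycles. We first prove an exact min–max formula, valid in every directed graph, for the largest order of a covariance minor with disjoint rows and columns that is not entailed to vanish. It implies that, under a testable redundancy condition, a cluster satisfies the rank constraints of a $k$-factor model if and only if it can be separated by conditioning on $p$ variables and *intervening* on $q$ variables, with $p+q=k$. Under faithfulness, $p$ and $q$ count the positive and negative eigenvalues of the reduced covariance matrix. We prove that $p\ge q$, and that every such pair occurs in a graph entailing exactly the polynomial equations of the pure $k$-factor model. On $m\ge 2k+2$ indicators, those equations guarantee only $\lceil k/2\rceil$ latent variables, and for $k\ge2$ they can hold when at least $m-k$ factors are needed to fit the covariances.

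## 1. INTRODUCTION

A researcher who measures unobserved quantities through survey items needs to know which groups of items depend on each other only through a few common variables. Kummerfeld and Ramsey [8] find such groups with FindOneFactorClusters (FOFC). They justify it with three facts about clusters of correlated indicators:

- A latent that separates the cluster is unique (their Theorem 3).
- Such a latent makes certain tetrads vanish (their Theorem 4).
- If those tetrads are entailed to vanish, such a latent exists (their Theorem 5, derived from [12]).

They propose extending the method to any number of factors. A 2-factor version appears in [9], and the Tetrad software includes a version for higher ranks [16]. These methods replace tetrads by $(k+1)\times(k+1)$ minors.

The third fact is the obstacle. Trek separation [14, 15] explains each vanishing minor by a pair of choke sets. However, the pair may change from minor to minor, and it need not d-separate anything. In the "spider" graph of Sullivant, Talaska and Draisma [15], one vertex counts twice towards a rank of two; see also [3]. Wang [17] likewise notes that choke sets of total size two do not entail two latent common causes. Later rank-based methods [2, 6] obtain their guarantees by placing structural conditions on the true graph.

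In this paper we describe all the linear models that pass the $k$-factor tests.

1. **A formula.** In any directed graph, the largest order of a non-vanishing off-diagonal minor equals the least cost of breaking up the indicators by discarding, conditioning and intervening (Theorem 5).
2. **A classification.** Suppose a cluster passes the tests and keeps its rank when any two indicators are removed. Then it has a *type* $(p,q)$ with $p+q=k$ and $p\ge q$. It can be d-separated by $k$ variables exactly when $q=0$. Under faithfulness, the type can be read from the covariances (Theorem 6). When $k=1$, the bound $p\ge q$ forces $q=0$, which explains why FOFC works.
3. **Matching examples and lower bounds.** Every type occurs, and no polynomial equation distinguishes the examples (Theorem 3). On $m\ge2k+2$ indicators, a graph with exactly the equations of the $k$-factor model has at least $\lceil k/2\rceil$ latents, and this is attained. If $q\ge1$, its faithful covariance matrices need at least $m-k$ factors (Theorem 9).

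Our examples extend the spider. We claim no novelty for that graph or for its diagonal-plus-rank-two covariance matrix. The contribution is the converse, which shows that its mechanism is the only one, together with the bounds that follow. Our proof adapts Gallai's reduction of disjoint path problems to matching [4]; Kriesell [7] gives a directed version of Gallai's theorem. The additional step here uses the symmetry between the two sides of a trek to give the matching obstruction a causal meaning.

### 1.1 Structural Equation Models

Let $G$ be a directed graph on a finite set $V$. Cycles are allowed, but self-loops are not. The variables in $O\subseteq V$ are measured and the rest are latent. Write $\mathrm{fa}(v)$ for $v$ together with its parents. Every vertex counts as its own ancestor.

In a *linear SEM* on $G$, each variable is a linear function of its parents plus an error. The errors are uncorrelated and have variances $\omega_v>0$, so confounding is represented by latent parents. Let $F$ be the identity minus the matrix of edge coefficients, so that row $v$ of $F$ is supported on $\mathrm{fa}(v)$. We require $F$ to be invertible. The covariance matrix $\Sigma$ satisfies
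$$\Sigma^{-1}=F^{\top}\mathrm{diag}(\omega_v^{-1})\,F. \tag{1}$$

An *off-diagonal $r$-minor* is $\det\Sigma_{A,B}$ for disjoint sets $A,B$ of size $r$. A polynomial in the covariances is *entailed to vanish* if it is zero for all parameter values. A parameter value is *faithful* if the only off-diagonal minors over $O$ that vanish there are those entailed to vanish. Covariances are rational functions of the parameters, so almost every value is faithful.

### 1.2 Pure k-Factor Measurement Models

Fix $k\ge1$. The *pure $k$-factor model* on $O$ has $k$ latents, an edge from each latent to each member of $O$, and no other edges. Its covariance matrices are $D+\Lambda\Lambda^\top$, where $D$ is positive diagonal and $\Lambda$ has $k$ columns. A graph *mimics* this model if the two entail the vanishing of exactly the same polynomials in $\Sigma_{O,O}$.

For $T\subseteq V$, let $G_T$ be $G$ with all edges into $T$ removed. This is the graph after an intervention that randomizes $T$. A pair $(C,T)$ of vertex sets *isolates* $M\subseteq O$ if, in $G_T$, the set $C$ d-separates each member of $M\setminus C$ from every other member of $O\setminus C$. The sets $C$ and $T$ may overlap, and the *size* of the pair is $|C|+|T|$.

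We call $M$ *$k$-separable* if it is isolated by some $(C,\varnothing)$ with $|C|\le k$. Such a $C$ is a *key set*. It plays the role of the key latent in [8].

## 2. MORAL GRAPHS AND MATCHINGS

Our proofs use two published results. The *moral graph* of a directed graph joins two vertices whenever both lie in $\mathrm{fa}(v)$ for some $v$. The first result is from [10], and from [13] for graphs with cycles.

**THEOREM 1 (MORALIZATION).** *For disjoint vertex sets $A,B,C$ in a directed graph, $C$ d-separates $A$ from $B$ if and only if $C$ meets every path from $A$ to $B$ in the moral graph of the subgraph induced on the ancestors of $A\cup B\cup C$.*

An undirected graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. Such a graph has odd order, and it is bipartite only if it is a single node. The second result can be found in [11, Section 3.2].

**THEOREM 2 (GALLAI–EDMONDS).** *In an undirected graph $H$, let $\mathcal D$ be the set of nodes left uncovered by at least one maximum matching. Let $\mathcal S$ be the set of nodes outside $\mathcal D$ with a neighbor in $\mathcal D$. Then every component of $H[\mathcal D]$ is factor-critical, and $H-\mathcal D-\mathcal S$ has a perfect matching. A maximum matching leaves exactly $c-|\mathcal S|$ nodes uncovered, where $c$ is the number of components of $H[\mathcal D]$.*

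By their definitions, $\mathcal D$ and $\mathcal S$ are preserved by every automorphism of $H$.

## 3. CONSTRUCTION

The case $k=2$ shows the idea. Suppose one latent $L$ causes every indicator $x_i$, and each indicator also shares a separate cause $u_i$ with $L$. Write $x_i=\lambda_iL+\eta_i$, where the $\eta_i$ are mutually uncorrelated and $\mathrm{cov}(\eta_i,L)=\gamma_i$. For $i\ne j$ and nonzero loadings,
$$\mathrm{cov}(x_i,x_j)=\lambda_i\lambda_j(c_i+c_j),\qquad c_i=\tfrac12\mathrm{var}(L)+\gamma_i/\lambda_i .$$
These are the off-diagonal entries of a matrix that generically has rank two, with one positive and one negative eigenvalue. Conditioning on $L$ does not separate the indicators, because $L$ is a collider between the $u_i$. Intervening on $L$ and then conditioning on it does.

In general, let $p\ge q\ge0$ with $p+q=k$, and let $O=\{x_1,\dots,x_m\}$. Start with latents $L_1,\dots,L_p$ and all edges $L_a\to x_i$.

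- The acyclic graph $\mathcal A_{p,q}$ adds latents $u_1,\dots,u_m$, with edges $u_i\to x_i$ and $u_i\to L_b$ for all $i$ and all $b\le q$.
- The feedback graph $\mathcal B_{p,q}$ instead adds the edges $x_i\to L_b$ for all $i$ and all $b\le q$.

In both graphs, $(\{L_1,\dots,L_p\},\{L_1,\dots,L_q\})$ isolates $O$.

**THEOREM 3.** *The graphs $\mathcal A_{p,q}$ and $\mathcal B_{p,q}$ mimic the pure $k$-factor model.*

PROOF. For diagonal $D$ and matrices $Y_0,Y_1,Y_2$ with $p-q$, $q$ and $q$ columns, define
$$\psi(D,Y_0,Y_1,Y_2)=D+Y_0Y_0^\top+Y_1Y_2^\top+Y_2Y_1^\top .$$
We show that each of the three models entails $f=0$ if and only if $f\circ\psi$ is the zero polynomial.

For the pure model, substitute $Y_1=(R+\mathrm iR')/\sqrt2$ and $Y_2=(R-\mathrm iR')/\sqrt2$. This invertible complex linear substitution turns $\psi$ into $D+Y_0Y_0^\top+RR^\top+R'R'^\top$. That is the parametrization of the pure model, whose parameters fill a real open set. The claim follows.

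In the other two graphs, write $x=\Lambda_1L'+\Lambda_0L''+\eta$, where $L'=(L_1,\dots,L_q)$ and $L''=(L_{q+1},\dots,L_p)$. The vector $\eta$ has a diagonal covariance matrix $D$ and is uncorrelated with $L''$. Expanding gives
$$\Sigma_{O,O}=\psi\big(D,\ \Lambda_0\,\mathrm{cov}(L'')^{1/2},\ \Lambda_1,\ \Xi\big),$$
where
$$\Xi=\mathrm{cov}(\eta,L')+\tfrac12\Lambda_1\mathrm{cov}(L')+\Lambda_0\,\mathrm{cov}(L'',L').$$
So if $f\circ\psi=0$, then $f$ is entailed to vanish.

For the converse, it suffices to show that these arguments of $\psi$ fill an open set. Set all latent error variances, and the coefficients of the edges $u_i\to x_i$, equal to 1. Then $\mathrm{cov}(L'')=I$. The remaining parameters are $D$, $\Lambda_0$, $\Lambda_1$, and the $m\times q$ matrix $\Theta$ of coefficients of edges into $L'$.

When $\Lambda_0=\Lambda_1=0$, we have $\Xi=\Theta$ in $\mathcal A_{p,q}$ and $\Xi=D\Theta$ in $\mathcal B_{p,q}$. At such a point, the map $(D,\Lambda_0,\Lambda_1,\Theta)\mapsto(D,\Lambda_0,\Lambda_1,\Xi)$ has an invertible block triangular Jacobian. Its image therefore contains an open set. □

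## 4. CLASSIFICATION

We first prove a formula that holds for any set of variables in any graph. The statements about clusters are then derived from it.

### 4.1 Definitions and Assumptions

For $M\subseteq V$, let $\nu(M)$ be the largest $r$ such that some off-diagonal $r$-minor within $M$ is not entailed to vanish. The empty minor equals 1, so $\nu(M)\ge0$.

Given $(C,T)$, join two members of $M\setminus C$ when they are d-connected given $C$ in $G_T$. The connected components of the resulting graph are the *classes* of $M$ under $(C,T)$.

A set $M\subseteq O$ is *$k$-swappable* if every off-diagonal $(k+1)$-minor over $O$ that uses at most one variable outside $M$ is entailed to vanish. A nonempty set $M\subseteq O$ is *$k$-redundant* if both of the following hold.

- For each $x\in M$, some off-diagonal $k$-minor within $M\setminus\{x\}$ is not entailed to vanish.
- For each $x,y\in M$, some off-diagonal $k$-minor within $O\setminus\{x,y\}$, using at most one variable outside $M$, is not entailed to vanish.

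Under faithfulness, both properties can be checked from $\Sigma_{O,O}$. For $k=1$, redundancy holds whenever $|M|\ge3$, $|O|\ge4$ and all indicators are correlated, which is the setting of [8].

For a $k$-redundant $M$ and a faithful parameter value, the *reduced covariance matrix* $K$ is $\Sigma_{M,M}$ with its diagonal replaced by
$$K_{xx}=\Sigma_{x,B}\,\Sigma_{A,B}^{-1}\,\Sigma_{A,x}. \tag{2}$$
Here $A,B\subseteq M\setminus\{x\}$ are disjoint $k$-sets with $\Sigma_{A,B}$ invertible. This is the classical way to recover communalities [1]. Any matrix of rank at most $k$ with the same off-diagonal entries satisfies (2), because its minor on rows $A\cup\{x\}$ and columns $B\cup\{x\}$ is zero. When such a matrix exists, the choice of $A$ and $B$ is therefore immaterial.

### 4.2 Theorems and Proofs

The first lemma says that conditioning accounts for a positive low-rank term, and intervening for a negative one.

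**LEMMA 4.** *Let $M,C,T\subseteq V$, and put $P=\Sigma_{M,C}\Sigma_{C,C}^{-1}\Sigma_{C,M}$. At every parameter value,*
$$\Sigma_{M,M}=\lim_{\delta\downarrow0}\,(D_\delta+P-Q_\delta),$$
*where $Q_\delta$ is positive semidefinite of rank at most $|T|$, and $(D_\delta)_{xy}=0$ unless $x$ and $y$ lie in a common class of $M$ under $(C,T)$. In particular, rows of $D_\delta$ indexed by $C$ are zero.*

PROOF. By (1), $z^\top\Sigma^{-1}z=\sum_v\ell_v(z)^2$, where $\ell_v(z)=(Fz)_v/\sqrt{\omega_v}$. Let $U$ be the set of ancestors of $M\cup C\cup T$ in $G_T$, and let $J=V\setminus U$. For $v\in U\setminus T$ we have $\mathrm{fa}(v)\subseteq U$. The Schur complement formula gives
$$z_U^\top(\Sigma_{U,U})^{-1}z_U=\sum_{v\in U\setminus T}\ell_v(z)^2+\min_{z_J}\sum_{v\in J\cup T}\ell_v(z)^2. \tag{3}$$

The columns of $F$ indexed by $J$ are independent and are supported on the rows $J\cup T$. So the minimum in (3) is the squared length of the projection of a vector, linear in $z_U$, onto a subspace of dimension $|J\cup T|-|J|=|T|$. It is thus a positive semidefinite form of rank at most $|T|$.

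Setting $z_C=0$ in (3) gives the inverse of the partial covariance matrix of $U\setminus C$ given $C$. That partial covariance matrix is therefore $(R_0+R_1)^{-1}$, where $R_0$ and $R_1$ come from the two terms of (3). Both are positive semidefinite, and $\operatorname{rank}R_1\le|T|$.

Let $\Gamma$ be the moral graph of $G_T[U]$. Then $R_0$ is block diagonal along the components of $\Gamma-C$. Members of $T$ that are not ancestors of $M\cup C$ in $G_T$ are isolated in $\Gamma$. Applying Theorem 1 to one class and the union of the others shows that no component of $\Gamma-C$ meets two classes. Put
$$D_\delta=(R_0+\delta I)^{-1},\qquad Q_\delta=D_\delta-(R_0+\delta I+R_1)^{-1}.$$
The matrix $Q_\delta$ is positive semidefinite. It equals $D_\delta R_1(R_0+\delta I+R_1)^{-1}$, so its rank is at most $|T|$. Finally, $D_\delta-Q_\delta$ tends to the partial covariance matrix. Extend both matrices by zeros on $C$ and restrict them to $M$. □

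**THEOREM 5 (MIN–MAX FORMULA).** *For every directed graph and every $M\subseteq V$,*
$$\nu(M)=\min_{Z\subseteq M;\ C,T\subseteq V}\Big(|Z|+|C|+|T|+\sum_j\big\lfloor |M_j|/2\big\rfloor\Big), \tag{4}$$
*where the $M_j$ are the classes of $M\setminus Z$ under $(C,T)$. Some minimizer has $|T|\le\nu(M)/2$.*

PROOF. Let $A,B\subseteq M$ be disjoint. Removing the rows and columns in $Z$ lowers the rank of $\Sigma_{A,B}$ by at most $|Z|$. Apply Lemma 4 to $M\setminus Z$. The relevant submatrix of $D_\delta$ has rank at most
$$\sum_j\min(|A\cap M_j|,|B\cap M_j|)\le\sum_j\lfloor|M_j|/2\rfloor .$$
The term $P-Q_\delta$ adds at most $|C|+|T|$, and rank cannot increase in a limit. This proves "$\le$" in (4).

For the other direction, we construct a minimizer from a matching problem.

*Step 1: the auxiliary graph.* For each $v\in V$, the graph $H$ has *variable nodes* $v^+,v^-$ and *equation nodes* $\hat v^+,\hat v^-$. For each $x\in M$ it has a *terminal* $x^*$. Its edges are:

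- $\hat v^+u^+$ and $\hat v^-u^-$, for $u\in\mathrm{fa}(v)$;
- $\hat v^+\hat v^-$, for $v\in V$;
- $x^*x^+$ and $x^*x^-$, for $x\in M$.

Exchanging $+$ and $-$ is an automorphism of $H$ that fixes exactly the terminals. We call it the *reflection*. Without its terminals, $H$ is bipartite, with all the $v^+$ and $\hat v^-$ on one side.

The edges $\hat v^+v^+$ and $\hat v^-v^-$ form a matching that covers all non-terminals. Augmenting a matching never uncovers a node, so some maximum matching $\mu$ also covers all non-terminals. It covers an even number of terminals, say $2r$.

*Step 2: $\nu(M)\ge r$.* Let $A$ and $B$ be the sets of $x$ for which $\mu$ matches $x^*$ to $x^+$ and to $x^-$, respectively. They are disjoint. Let $N$ be the set of $v$ with $\hat v^+\hat v^-\notin\mu$. On the $+$ side, $\mu$ matches the equations in $N$ bijectively to the variables in $V\setminus A$. On the $-$ side, it matches them to $V\setminus B$. Hence $|A|=|B|=r$.

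These bijections show that $\det F_{N,V\setminus A}$ and $\det F_{N,V\setminus B}$ are nonzero polynomials. Indeed, after its rows are scaled by free factors, $F$ has algebraically independent entries on its support, so no term of a minor cancels. By (1) and the Cauchy–Binet formula,
$$\det(\Sigma^{-1})_{V\setminus B,\,V\setminus A}=\sum_{|N'|=|V|-r}\det F_{N',V\setminus B}\,\det F_{N',V\setminus A}\prod_{v\in N'}\omega_v^{-1}.$$
Different sets $N'$ give different monomials in the $\omega_v^{-1}$, and the term $N'=N$ is nonzero. By Jacobi's complementary minor identity, $\det\Sigma_{A,B}$ is not entailed to vanish.

*Step 3: the sets $Z$, $C$ and $T$.* Take $\mathcal D$ and $\mathcal S$ from Theorem 2. Both are invariant under the reflection. A component of $H[\mathcal D]$ with no terminal is bipartite and factor-critical, so it is a single node. It cannot be an equation node, since such a node is adjacent to its reflection. Define
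$$J=\{v:\{v^+\}\text{ is a component of }H[\mathcal D]\},\qquad E=\{v:\hat v^+\in\mathcal S\},$$
$$C=\{v:v^+\in\mathcal S\},\qquad Z=\{x:x^*\in\mathcal S\}.$$
For $v\in J$, all neighbors of $v^+$ lie in $\mathcal S$. Therefore
$$J\subseteq E,\qquad\text{every child of a member of }J\text{ is in }E,\qquad J\cap M\subseteq Z. \tag{5}$$
Put $T=E\setminus J$.

Consider the components of $H-\mathcal S$ that contain terminals. Let the $i$th contain $m_i$ terminals, and put $s=\sum_i\lfloor m_i/2\rfloor$. Each of these components is mapped to itself by the reflection, so it has an even number of non-terminals. It therefore lies in $\mathcal D$ exactly when $m_i$ is odd.

It follows that $H[\mathcal D]$ has $2|J|+(|M|-|Z|-2s)$ components. Also $|\mathcal S|=|Z|+2|C|+2|E|$, and $\mu$ leaves $|M|-2r$ nodes uncovered. Theorem 2 now gives
$$r=|Z|+|C|+|T|+s. \tag{6}$$

*Step 4: the classes.* By (5), the set $V\setminus J$ contains all its ancestors in $G_T$, and it contains $M\setminus Z$. It also contains $C$. Each edge of the moral graph of $G_T[V\setminus J]$ lies within $\mathrm{fa}(v)$ for some $v\notin E$.

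Suppose $x,y\in M\setminus(Z\cup C)$ are d-connected given $C$ in $G_T$. By Theorem 1, this moral graph has a path from $x$ to $y$ that avoids $C$. Passing through the corresponding nodes $\hat v^+$ turns the path into a walk from $x^*$ to $y^*$ in $H-\mathcal S$.

So the terminals of each class lie in one component of $H-\mathcal S$, and $\sum_j\lfloor|M_j|/2\rfloor\le s$. By (6), the triple $(Z,C,T)$ has value at most $r$ in (4), and $r\le\nu(M)$ by Step 2. This proves (4). It also shows that the triple is a minimizer and that $r=\nu(M)$.

*Step 5: the bound on $T$.* Remove from $H-\mathcal S$ the isolated nodes $v^\pm$ with $v\in J$. Each remaining component either has a perfect matching, or is factor-critical and contains a terminal. So the remaining graph has a matching that covers all its non-terminals and exactly $2s$ terminals.

Variable nodes are adjacent only to equation nodes and terminals. Counting their partners gives
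$$2(|V|-|C|-|J|)\le2(|V|-|E|)+2s .$$
Hence $|T|\le|C|+s$, and (6) gives $2|T|\le r$. □

**THEOREM 6 (CLASSIFICATION OF SWAPPABLE CLUSTERS).** *Let $M\subseteq O$ be $k$-redundant. Then $M$ is $k$-swappable if and only if it is isolated by a pair of size $k$. In that case:*

*(a) All isolating pairs $(C,T)$ of size $k$ have the same value of $(p,q)=(|C|,|T|)$, called the type of $M$.*

*(b) At every faithful parameter value, $K$ has exactly $p$ positive and $q$ negative eigenvalues.*

*(c) $p\ge q$.*

PROOF. Suppose a pair of size $k$ isolates $M$. For every $y\in O$, all classes of $M\cup\{y\}$ are singletons. Theorem 5 gives $\nu(M\cup\{y\})\le k$, so $M$ is $k$-swappable.

Conversely, suppose $M$ is $k$-swappable. Form $G'$ by adding a childless vertex $o$ whose parents are the members of $O\setminus M$, with edge coefficients $\beta_y$. Put $M'=M\cup\{o\}$.

An off-diagonal minor within $M'$ that involves $o$ equals $\sum_y\beta_yd_y$, where $d_y$ is the same minor with $y$ in place of $o$. It is entailed to vanish exactly when every $d_y$ is. Swappability and redundancy therefore say that $\nu(M')=k$, and that $\nu$ remains $k$ when any one or two members of $M'$ are removed.

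Take a minimizer $(Z,C,T)$ of (4) for $M'$ with $|T|\le k/2$. Removing a member of $Z$ from $M'$ would lower the bound (4) below $k$. So would removing two members of one class. Hence $Z$ is empty, every class is a singleton, and $|C|+|T|=k$.

A path in $G_{T\setminus\{o\}}$ that d-connects given $C\setminus\{o\}$ also d-connects in $G'_T$ given $C$. So if $o\in C\cup T$, removing $o$ from the pair would give $\nu(M)<k$, contrary to redundancy. Thus $C,T\subseteq V$.

Any d-connecting path in $G_T$ from $x\in M\setminus C$ to $y\in O\setminus(M\cup C)$ would extend along $y\to o$ to a d-connecting path from $x$ to $o$. There is no such path, so $(C,T)$ isolates $M$.

Now let $(C,T)$ be any isolating pair of size $k$, and fix a faithful parameter value. In Lemma 4, $D_\delta$ is diagonal. So $K_\delta=P-Q_\delta$ has rank at most $k$, and its off-diagonal entries converge to those of $\Sigma_{M,M}$. For small $\delta$, its diagonal is given by formula (2) applied to its own off-diagonal entries. Hence $K_\delta\to K$.

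Each $K_\delta$ has at most $|C|$ positive and at most $|T|$ negative eigenvalues, so the same is true of $K$. By redundancy and faithfulness, $\operatorname{rank}K\ge k=|C|+|T|$. Both bounds are therefore attained. This proves (b), and hence (a). The pair constructed above has $|T|\le k/2$, which proves (c). □

For $k=1$ the only type is $(1,0)$, and we recover the separating variable of [8, Theorem 5]. For general $k$, Theorem 3 with $m\ge2k+2$ shows that every type permitted by (c) occurs, even in acyclic graphs.

The uniqueness theorem of [8] extends to every $k$.

**THEOREM 7 (UNIQUENESS OF KEY SETS).** *A $k$-redundant set has at most one key set of size at most $k$.*

PROOF. Let $C$ and $C'$ be two such sets, and form $G'$ and $M'$ as above. A d-connecting path cannot pass through $o$. One that ends at $o$ also d-connects its other end to a parent of $o$. So $C$ and $C'$ each leave only singleton classes in $M'$. Let $\Gamma$ be the moral graph on the ancestors of $M'$. By Theorem 1, every path in $\Gamma$ between two members of $M'$ meets both $C$ and $C'$.

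For any $x\in M'$, choose disjoint $k$-sets $A,B\subseteq M'\setminus\{x\}$ whose minor is not entailed to vanish. If a vertex set $S$ of $\Gamma$ meets every path from $A$ to $B$, then Theorem 1 and Lemma 4 give $\Sigma_{A,B}=\Sigma_{A,S}\Sigma_{S,S}^{-1}\Sigma_{S,B}$, so $|S|\ge k$. By Menger's theorem, $\Gamma$ has $k$ disjoint paths from $A$ to $B$. Each contains exactly one vertex of $C$ and exactly one of $C'$, and together they contain both sets.

Suppose $c\in C\setminus C'$. Its component in $\Gamma-C'$ contains at most one member of $M'$. Take $x$ to be that member if it exists, and arbitrary otherwise. The corresponding path through $c$ meets $C'$ only once, so it joins $c$ within $\Gamma-C'$ to one of its ends. That end lies in $M'\setminus\{x\}$, a contradiction. By symmetry, $C=C'$. □

**COROLLARY 8 (A SOUND AND COMPLETE TEST).** *At a faithful parameter value, a $k$-redundant set $M$ is $k$-separable if and only if it is $k$-swappable and $K$ is positive semidefinite. In that case, $x\in M$ belongs to the key set exactly when $K_{xx}=\Sigma_{xx}$.*

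PROOF. By redundancy and Theorem 5, no isolating pair has size less than $k$. The first claim is then Theorem 6 with $q=0$. When $T=\varnothing$ we have $K=P$, so $\Sigma_{xx}-K_{xx}$ is the partial variance of $x$ given $C$. It is zero exactly when $x\in C$. □

Redundancy cannot be weakened to the removal of one indicator. Let $L$ be a parent of six indicators, and give each pair among $x_1,x_2,x_3$ its own additional latent parent. Then $\nu(O)\le2$ by (4) with $C=\{L\}$. A minor such as $\det\Sigma_{\{x_1,x_4\},\{x_2,x_5\}}$ is not entailed to vanish, and one of this form survives the removal of any single indicator. With positive coefficients, $K$ is positive semidefinite. Yet a key set of size two would have to contain $L$, and no second vertex meets all three confounding paths.

## 5. LOWER BOUNDS

We now ask what follows from knowing every polynomial equation that a model entails.

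**THEOREM 9.** *Let $G$ mimic the pure $k$-factor model on $m\ge2k+2$ indicators. Then $O$ is $k$-redundant and $k$-swappable. Let $(p,q)$ be its type.*

*(a) $G$ has at least $\lceil k/2\rceil$ latent variables. The graph $\mathcal B_{\lceil k/2\rceil,\lfloor k/2\rfloor}$ attains this bound.*

*(b) Suppose $q\ge1$ and the parameter value is faithful. For every $S\subseteq O$, every positive semidefinite matrix that agrees with $\Sigma_{S,S}$ off the diagonal has rank at least $|S|-k$.*

*(c) If $q\ge1$ and $G$ is acyclic, then $G$ has at least $m-3k+1$ latent variables.*

PROOF. In the pure model, all off-diagonal $(k+1)$-minors are entailed to vanish, and no off-diagonal $k$-minor is. The same then holds in $G$, which proves the first claim. Let $(C,T)$ be an isolating pair of size $k$.

(a) Suppose $x\in C\cap O$. Row $x$ of $D_\delta$ in Lemma 4 is zero, so $K_{xx}=\Sigma_{xx}$ at every faithful parameter value. For disjoint $k$-sets $A,B\subseteq O\setminus\{x\}$, it follows that $\det\Sigma_{A\cup\{x\},B\cup\{x\}}$ is entailed to vanish. In the pure model this determinant is $\pm D_{xx}\det\Sigma_{A,B}$, which is not identically zero. So $C$ consists of latents, and $|C|=p\ge\lceil k/2\rceil$ by Theorem 6. Theorem 3 shows that the bound is attained.

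(b) Write $K=Y_+Y_+^\top-Y_-Y_-^\top$, where $Y_+$ has $p$ columns and $Y_-$ has $q$. Any $k$ rows of $Y=(Y_+\ Y_-)$ are independent, since no off-diagonal $k$-minor vanishes.

As $p+1\le k$, any $p+1$ rows of $Y$ span a subspace of dimension $p+1$. This subspace contains a nonzero vector whose first $p$ coordinates are zero. So no principal submatrix of $K$ of order $p+1$ is positive semidefinite.

Now let $K_{S,S}+\Delta$ be positive semidefinite, with $\Delta$ diagonal. On the indices where $\Delta_{xx}\le0$, the principal submatrix of $K$ is positive semidefinite. There are therefore at most $p$ such indices. Let $S'$ consist of the others. The matrix $K_{S,S}+\Delta$ is positive definite on the space of vectors $z$ supported on $S'$ with $Y_-^\top z=0$. This space has dimension at least $|S|-p-q=|S|-k$.

(c) Let $O_1$ be the set of indicators that are ancestors of some other indicator. A directed path between two indicators must either be cut in $G_T$ or be blocked by $C$, which contains no indicator. So every member of $O_1$ is a proper ancestor of a member of $C\cup T$.

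Fix a topological order, and let $w$ be the last member of $C\cup T$. The vertices before $w$ form a SEM of their own, and they include $O_1$. In that SEM, $(C\setminus\{w\},T\setminus\{w\})$ leaves only singleton classes in $O_1$. Hence $\nu(O_1)\le k-1$. Since no off-diagonal $k$-minor is entailed to vanish, $|O_1|\le2k-1$.

Let $W$ consist of $O_1$ and the latent ancestors of $O$. For $x\in O\setminus O_1$, the set $W$ contains all parents of $x$ and no descendant of $x$. So $x$ is a linear function of $W$ plus its own error, which is uncorrelated with $W$. Thus $\Sigma_{O,O}$ is a diagonal matrix plus a positive semidefinite matrix of rank at most $|W|$. By (b), $|W|\ge m-k$. Subtracting $|O_1|$ gives the claim. □

Both (b) and (c) are tight up to an additive $O(k)$. Every covariance matrix on $m$ variables can be fitted with $m-1$ factors, and $\mathcal A_{p,q}$ has $m+p$ latents. Guttman [5] observed that a matrix can have small off-diagonal rank and still need many factors. Theorems 6 and 9 show that faithful mimics have no intermediate cases: either $k$ latents d-separate the indicators, or at least $m-k$ factors are needed.

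Call a procedure *equation-based* if its output depends only on which members of a fixed countable family of polynomials vanish at $\Sigma_{O,O}$. This covers the population version of any search that uses only tetrads, higher minors, pentads and vanishing partial correlations.

**COROLLARY 10.** *Let $k\ge2$ and $m\ge2k+2$. Suppose an equation-based procedure outputs a cluster $S$ with $|S|\ge2k+1$ for a positive-measure set of parameters of the pure $k$-factor model. Then it outputs $S$ for almost all parameters of the acyclic graph $\mathcal A_{k-1,1}$. In that graph, $S$ is not $k$-separable even after all other indicators are discarded, and for almost all parameters $\Sigma_{S,S}$ fits no $k$-factor model.*

PROOF. In either model, outside a null set of parameters, the members of the family that vanish are exactly those entailed to vanish. By Theorem 3, these are the same in the two models, so the outputs agree.

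The type of $O$ in $\mathcal A_{k-1,1}$ is $(k-1,1)$. By Theorem 9(b), fitting a faithful $\Sigma_{S,S}$ needs at least $|S|-k\ge k+1$ factors. A key set of size at most $k$ would contradict the same bound, by Lemma 4. □

So without further assumptions on the graph, equations alone cannot extend FOFC's guarantee to any $k\ge2$. Corollary 8 shows that, for redundant clusters in faithful linear models, one semidefiniteness test restores it.

## 6. FUTURE WORK

The correctness results of [8] allow nonlinear relations among the latents. Our conclusions about isolating pairs concern only the graph, so they carry over to any nonlinear model whose vanishing off-diagonal minors are exactly the linearly entailed ones. We have proved the eigenvalue statement only for linear models, and it would be useful to know which nonlinearities preserve it.

All our results are at the population level, and the test in Corollary 8 still needs a finite-sample analysis. The exact number of latents needed in Theorem 9(c) is also open. Finally, a negative eigenvalue reveals that an intervention is needed to isolate a cluster with a pair of size $k$, but it does not say where. Designing experiments that locate the set $T$ is a natural next problem.
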